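# Total Variation Scaling Limits for the Transient Phase of Random-Walk Metropolis on Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian random-walk Metropolis algorithm out of stationarity, for an arbitrary log-concave target on $\mathbf R^d$. No smoothness, independence or strong convexity is assumed. Start the algorithm at the centre of a ball of radius $r$ on which the density is at least $e^{-2d}$ times its maximum, and let the proposal standard deviation be smaller than $rd^{-3/2}$ by a polylogarithmic factor. We prove that after about $d$ iterations, up to logarithms, its law is close in total variation to that of the Langevin diffusion from the same point. The exponent $3/2$ is best possible. In this regime the algorithm and the diffusion have the same convergence profile. If only accepted moves are counted, we obtain bounds with no restriction on the step size, for a diffusion with a modified potential. One covers every log-concave target and initial laws with bounded, log-Lipschitz density ratio. The other covers the uniform distribution on every convex body and every starting point.

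## 1. Introduction.

The standard tuning rules for Metropolis algorithms come from diffusion limits for chains started in stationarity (Roberts, Gelman and Gilks, 1997). Christensen, Roberts and Rosenthal (2005) asked what happens before stationarity. For a standard normal target they showed that the rescaled squared norm of the chain follows an ordinary differential equation. They observed similar behaviour in Bayesian examples, but expected a theory for general targets to be very difficult.

Transient limits have since been proved for smooth product targets (Jourdain, Lelièvre and Miasojedow, 2015) and for perturbations of Gaussian measures (Kuntz, Ottobre and Stuart, 2019). In stationarity there are limits for certain dependent targets (Yang, Roberts and Rosenthal, 2020) and certain discontinuous ones (Neal, Roberts and Yuen, 2012). All of these require special structure. They are also weak limits, so they do not determine the distance to stationarity in total variation.

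A second line of work bounds that distance from above. The bounds require either a uniform lower bound on the acceptance probability (Andrieu, Lee, Power and Wang, 2024; Liu and Tong, 2026; Power, 2026) or a warm start (Lovász and Vempala, 2007). A general log-concave target has corners where the acceptance probability is exponentially small, and a chain started at a point is not warm. Comparisons with reflected Brownian motion are available for Metropolis chains in fixed dimension (Diaconis, Lebeau and Michel, 2011) and for projected chains with no accept-reject step (Bubeck, Eldan and Lehec, 2018).

Here we prove a transient scaling limit for all log-concave targets at once. It holds in total variation for the whole $d$-dimensional state. Our main result, Theorem 7, compares the algorithm from an interior point with the Langevin diffusion. Its range of step sizes is optimal up to logarithms, by Proposition 1. It follows that, in this range, the algorithm inherits the convergence profile of the diffusion, including any cutoff. Theorems 5 and 6 treat the sequence of accepted moves and place no condition on the acceptance rate.

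The proofs rest on the fact that the joint law of the two ends of an accepted move is itself log-concave. We compare the chain with the diffusion attached to the marginal of this law. All errors can then be measured under the diffusion, whose regularity is known.

## 2. Definitions.

Let $\pi\propto e^{-V}$ be a probability density on $\mathbf R^d$, where $V$ is convex and lower semicontinuous, and may equal $+\infty$. Write $h=\sigma^2$, and let $\phi_h$ be the density of $\mathrm{MVN}(0,hI_d)$. From $x$, the algorithm proposes $y\sim \mathrm{MVN}(x,hI_d)$ and accepts with probability $\min\{1,e^{V(x)-V(y)}\}$. Let $P$ be its kernel, and $a(x)$ the overall acceptance probability from $x$. Then
$$P(x,\cdot)=a(x)J(x,\cdot)+(1-a(x))\delta_x ,$$
where $J$ is the kernel of the *accepted moves*. For uniform targets, $J$ is the Gaussian version of the speedy walk of Kannan, Lovász and Simonovits (1997).

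Put $\psi=-\log a$, $U=V+\psi$ and $m(dx)=e^{-U(x)}dx$. The measure
$$\gamma(dx,dy)=m(dx)J(x,dy)=\phi_h(y-x)\,e^{-\max\{V(x),V(y)\}}\,dx\,dy$$
is symmetric and log-concave. Hence $J$ is reversible for $m$, and $U$ is convex by Prékopa's theorem.

For a convex potential $W$, let $S^W_t$ be the semigroup of the Langevin diffusion
$$dL_t=dB_t-\tfrac12\nabla W(L_t)\,dt .$$
For non-smooth $W$ this is the process constructed by Ambrosio, Savaré and Zambotti (2009). For the uniform distribution on a convex body it is reflected Brownian motion. Call $V$ *regular* if it is smooth and its Hessian is bounded above and below by positive multiples of $I_d$.

We write $\|\cdot\|$ for total variation distance, and $\mathrm{Var}_K f=Kf^2-(Kf)^2$ for a kernel $K$. The letters $C$ and $c$ denote positive universal constants.

## 3. A Concrete Example.

Take $V(x)=|x|^2/2$, start at the mode, and set $h=\ell^2/d$. Christensen *et al.* (2005) found the limiting drift of $w=|X|^2/d$. For small $\ell$, with time measured as $t=nh$, it is
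$$(1-w)\big(1-\sqrt{2/\pi}\;\ell\sqrt w\big)+O(\ell^2). \tag{1}$$
The diffusion has drift $1-w$, so the two curves differ by order $\ell$. The fluctuations of $w$ have order $d^{-1/2}$. Total variation therefore detects the difference even when almost every proposal is accepted.

**Proposition 1.** *In this example, suppose that $\sigma\sqrt d\to0$ and $\sigma d\to\infty$, and let $n=\lfloor 1/h\rfloor$. Then $\|P^n(0,\cdot)-S^V_{nh}(0,\cdot)\|\to1$.*

We shall see that this is the worst case up to logarithms, once step sizes are measured in suitable units. All proofs are given in the Appendix.

## 4. Scaling limits for the accepted moves.

We use the discrimination $D(\rho,\mu)=\int(d\rho-d\mu)^2/(d\rho+d\mu)$ between finite measures. If $\mu$ is a probability measure, Cauchy-Schwarz gives
$$D\le C\|\rho-\mu\|,\qquad \|\rho-\mu\|^2\le C(D+D^2).$$
The next lemma is a variant of the relative entropy method of Yau (1991). Its error term does not involve $\mu$.

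**Lemma 2.** *For any Markov kernel $K$ and finite measures $\rho,\rho',\mu$,*
$$D(\rho',\mu K)\le D(\rho,\mu)+\sup_{|\varphi|\le3}\Big\{(\rho'-\rho K)\varphi-\tfrac1{16}\rho(\mathrm{Var}_K\varphi)\Big\}.$$

For $K=J$, $\rho=vm$ and $\rho'=v'm$, denote the supremum by $\mathcal D(v,v')$.

Differentiating $J(x,\cdot)$ in $x$ produces the term $\nabla V(x)$ on downhill moves, and this term can be arbitrarily large. We control it by the curvature of $U$. Let $q(x)=J(x,\{V\le V(x)\})$.

**Lemma 3.** *If $V$ is regular and $x$ is not its minimiser, then for every vector $\beta$,*
$$q(x)\,(\beta\cdot\nabla V(x))^2\le 2(\beta\cdot\nabla U(x))^2+Cd\;\beta^T\nabla^2U(x)\beta .$$

Write $\Gamma_2(f)=|\nabla^2f|_{\rm HS}^2+\nabla f^T\nabla^2U\,\nabla f$.

**Lemma 4.** *Let $V$ be regular, let $v_0$ be positive and bounded, and put $v_t=S^U_tv_0$. Then*
$$\mathcal D(v_t,v_{t+h})\le Ch\int_t^{t+h}\mathcal I_s\,ds,\qquad \mathcal I_s=\int v_s\big(d\,\Gamma_2(\log v_s)+|\nabla\log v_s|^4\big)\,dm .$$

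The constant does not depend on the regularity of $V$, which can therefore be removed.

**Theorem 5.** *Let $\pi$ be any log-concave density and $h>0$, and let $\bar m$ be the normalisation of $m$. Suppose that the probability measure $\mu$ has a bounded density with respect to $\bar m$, whose logarithm is $\Lambda$-Lipschitz. Then*
$$\sup_{k\ge0}\|\mu J^k-\mu S^U_{kh}\|^2\le C\,h\Lambda^2\big(d+\mathrm{KL}(\mu\,|\,\bar m)\big).$$

For example, suppose that $\Lambda^2$ and the relative entropy are both of order $d$. The approximation is then accurate at all times once $h=o(d^{-2})$.

For uniform targets we can start from a point, and the bound depends on $h$ only through the first acceptance probability.

**Theorem 6.** *Let $\pi$ be uniform on a convex body $K$. For every $h>0$, $x_0\in K$ and $k\ge2$,*
$$\|J^k(x_0,\cdot)-S^U_{kh}(x_0,\cdot)\|\le C\log k\,\sqrt{\frac{d\log k+\psi(x_0)}{k}} .$$

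This includes the scaling $h\asymp d^{-2}$ that Neal *et al.* (2012) found optimal for cubes, at which a fixed fraction of proposals is rejected.

## 5. Scaling limit for random-walk Metropolis algorithms.

We now count all iterations and compare with the diffusion for $\pi$ itself. A chain started in a corner may not move for an exponentially long time, so a condition on the starting point is needed. We assume that
$$\pi(x)\ge e^{-2d}\sup\pi\quad\text{whenever } |x-x_0|\le r. \tag{A}$$
For a convex body, (A) says that the ball lies in the body. For an isotropic log-concave density it holds at the mean with $r=1/9$ (Fradelizi, 1997; Lovász and Vempala, 2007, Theorem 5.14).

**Theorem 7.** *Let $\pi$ be log-concave and satisfy* (A). *Suppose that $\varepsilon=\sigma d^{3/2}/r\le1$, and put $\mathcal L=\log(3nd/\varepsilon)$. If $n\ge Cd\mathcal L^2$, then*
$$\|P^n(x_0,\cdot)-S^V_{nh}(x_0,\cdot)\|^2\le C\,\varepsilon\,\mathcal L^3 .$$

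In Section 3 we have $r=2\sqrt d$ and $\varepsilon=\sigma d/2$. Proposition 1 thus shows that the exponent $3/2$ cannot be lowered.

Let $R^2=\int|x-x_0|^2d\pi$, and let $C_P$ be the Poincaré constant of $\pi$.

**Corollary 8.** *Consider a sequence of log-concave targets and starting points satisfying* (A). *Put $\mathcal L_*=\log(3+dR/(r\varepsilon))$, and suppose that $\varepsilon\mathcal L_*^3\to0$. Then:*

(i) *$\|P^n(x_0,\cdot)-S^V_{nh}(x_0,\cdot)\|\to0$ uniformly over $n\ge Cd\mathcal L_*^2$.*

(ii) *$\|P^n(x_0,\cdot)-\pi\|-\|S^V_{nh}(x_0,\cdot)-\pi\|\to0$ uniformly over $n\ge0$.*

(iii) *For fixed $\delta>0$, and far enough along the sequence, the chain is within $\delta$ of $\pi$ after $C_\delta R\sqrt{C_P}/h$ iterations, where $C_\delta$ depends only on $\delta$.*

A 1-Lipschitz function of $L_t$ has variance at most $t$. So by (i), $|X_n-x_0|/\sqrt d$ is asymptotically deterministic when $n\ge Cd\mathcal L_*^2$ and $nh=o(d)$. The effect found by Christensen *et al.* (2005) therefore occurs, in this regime, for every log-concave target.

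By (ii), the algorithm has cutoff whenever the diffusion does. Salez (2025) proves the latter for smooth log-concave targets whose mixing time is much larger than $C_P$.

## 6. Discussion.

In the regime of Theorem 7, the convergence of the algorithm is determined by that of the diffusion. Corners and steep regions cause no additional delay, although the algorithm takes no precautions against them.

The results have three limitations. First, the acceptance rate in Theorem 7 tends to one. Proposition 1 shows that this is unavoidable for such a limit, but practitioners use larger steps. Second, Theorems 5 and 6 allow larger steps but do not count the rejections between moves. Third, we treat only Gaussian random-walk proposals, and not the Langevin algorithm.

For isotropic targets started at the mean, Corollary 8(iii) and the bound $C_P\le C\log d$ of Klartag (2023) give $d^{7/2}$ iterations up to logarithms. Annealing algorithms are faster (Kook and Vempala, 2026). Our purpose is to describe the unmodified chain.

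## 7. Appendix: Proofs of Results.

**Preliminaries.**

*Regular potentials.* It suffices to prove Theorems 5 and 7 for regular $V$. Indeed, let $V_j$ be obtained by mollifying a Moreau envelope of $V$ and adding $|x|^2/j$, with both smoothing parameters tending to zero. The measures $\pi_j$ and $m_j$, and the laws of the chains after a fixed number of steps, converge in total variation by dominated convergence. The laws of the diffusions converge weakly, by the stability theorem of Ambrosio *et al.* (2009). Total variation is lower semicontinuous under weak convergence. After halving $r$, condition (A) holds for large $j$ with $3d$ in place of $2d$.

For regular $V$, the potential $U$ is smooth away from the minimiser and has a Lipschitz gradient. To see the latter, differentiate $m$ twice. This bounds $\nabla^2U(x)$ by $\sup|\nabla^2V|$ plus
$$\frac1{a(x)}\int_{\{V=V(x)\}}\frac{|\nabla V(y)-\nabla V(x)|^2}{|\nabla V(y)|}\,\phi_h(y-x)\,dS(y).$$
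This is bounded, since $\inf a>0$ and $|y-x|$ is at most a constant times $|\nabla V(y)|$ on the level set.

*Diffusions.* For convex $W$ and $S_t=S_t^W$, we use the following standard facts (Bakry, Gentil and Ledoux, 2014, Chapter 5):
$$|\nabla S_tf|\le S_t|\nabla f|,\qquad t|\nabla S_tf|^2\le \mathrm{Var}_{S_t}f\le tS_t|\nabla f|^2, \tag{2}$$
$$t|\nabla\log S_tf|^2\le2\log(M/S_tf)\quad\text{if } 0<f\le M, \tag{3}$$
$$(S_tf(x))^2\le e^{|x-y|^2/t}\,S_tf^2(y). \tag{4}$$
For $v_t=S^U_tv_0$ we have
$$\frac d{dt}\int v_t\log v_t\,dm=-\frac12\int v_t|\nabla\log v_t|^2dm,\qquad \frac d{dt}\int v_t|\nabla\log v_t|^2dm=-\int v_t\Gamma_2(\log v_t)\,dm. \tag{5}$$
Duality and (2) give, with $W_2$ the Wasserstein distance,
$$\|\mu S_t-\nu S_t\|\le \frac{W_2(\mu,\nu)}{\sqrt t},\qquad \int|\partial_tS_tf|\,e^{-W}\le\frac1{2\sqrt t}\int|\nabla f|\,e^{-W}. \tag{6}$$
By Itô's formula and convexity, the drift of $|L_t-x_0|^2$ is at most $d+W(x_0)-\inf W$.

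*Accepted moves.* A probability density equal to a Gaussian density times a log-concave function is the image of that Gaussian under a contraction (Caffarelli, 2000). It therefore satisfies the Gaussian Poincaré, logarithmic Sobolev and Talagrand inequalities. For $p\ge2$ it also satisfies the inequality $\|F-\mathbf EF\|_p\le C\sqrt{p\tau}\,\|\nabla F\|_p$ of Pisier (1986), where $\tau$ is the Gaussian variance.

Write $[f]=f(y)-f(x)$. Under $\gamma$, given the midpoint, $y-x$ has an even density of the above type with $\tau=h$, and $[f]$ is an odd function of $y-x$. Hence
$$\int|[f]|^p\,d\gamma\le(Cph)^{p/2}\int|\nabla f|^p\,dm. \tag{7}$$
Apply this to $v^{1/p}$, using $|e^{s/p}-1|\ge\min\{1,|s|\}/2p$. We obtain
$$\Theta_p(v):=\int v(x)\min\{1,|[\log v]|\}^p\,d\gamma\le(Cph)^{p/2}\int v|\nabla\log v|^p\,dm. \tag{8}$$
Note that $\int(v(x)-2v(y))_+\,d\gamma\le2^p\Theta_p(v)$.

Next we introduce a Gaussian auxiliary variable, as in Titsias and Papaspiliopoulos (2018), together with a slice variable. The density of $\gamma$ equals
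$$\iint\phi_{h/2}(x-z)\,\phi_{h/2}(y-z)\,\mathbf 1\{V(x)\le t\}\,\mathbf 1\{V(y)\le t\}\,e^{-t}\,dz\,dt .$$
So $x$ and $y$ are independent and identically distributed given $(z,t)$. In particular, $0\le J\le I$ on $L^2(m)$.

Let $x'$ be a third conditionally independent copy, and use $v(x)\le2v(x')+(v(x)-2v(x'))_+$. The conditional variance of $\varphi$ given $(z,t)$, averaged given $x'$, is at most $\mathrm{Var}_J\varphi(x')$. Hence, for $|\varphi|\le3$,
$$\mathcal E(v,\varphi):=\int v(x)[\varphi]^2d\gamma\le4\int v\,\mathrm{Var}_J\varphi\,dm+36\cdot2^p\,\Theta_p(v). \tag{9}$$

**Proof of Proposition 1.** Let $\ell=\sigma\sqrt d$, and let $Z$ be standard normal. The proposed increment of $|X|^2$ is distributed as $\xi=2\ell\sqrt w\,Z_1+\ell^2|Z|^2/d$, and
$$\xi e^{-\xi_+/2}=\xi-\tfrac12\xi_+^2+\tfrac18\xi_+^3+O(\xi^4).$$
Take expectations. While $w\le2$, the mean increment of $w$ is $h$ times (1), with an additional error $O(h\ell/d)$. Its variance is $O(h/d)$.

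Doob's inequality and Gronwall's lemma give $\sup_{k\le n}|w_k-(1-e^{-kh})|\to0$ in probability. Variation of constants then gives
$$w_n=1-e^{-1}-(b+o_P(1))\,\ell+O_P(d^{-1/2})$$
for a constant $b>0$. For the diffusion, $|L_{nh}|^2/d=1-e^{-1}+O_P(d^{-1/2})$. Since $\ell\sqrt d\to\infty$, the two laws separate. ∎

**Proof of Lemma 2.** Pointwise optimisation shows that
$$D(\rho,\mu)=\sup_{|f|\le1}\{\rho(2f-f^2)-\mu(2f+f^2)\}.$$
Let $f$ attain the supremum for $(\rho',\mu K)$, and use $Kf$ as a test function for $(\rho,\mu)$. With $\varphi=2f-f^2$, this gives
$$D(\rho',\mu K)-D(\rho,\mu)\le(\rho'-\rho K)\varphi-(\rho+\mu)(\mathrm{Var}_Kf).$$
Finally, $|\varphi|\le3$ and $\mathrm{Var}_K\varphi\le16\,\mathrm{Var}_Kf$. ∎

**Proof of Lemma 3.** Let $g(x,t)=\mathbf P(V(x+\sigma Z)\le t)$. Kolesnikov and Livshyts (2021) proved that standard Gaussian measure, raised to the power $1/2d$, is concave under Minkowski combinations of convex sets containing the origin. Therefore $g^{1/2d}$ is concave on $\{(x,t):V(x)\le t\}$.

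Fix $x$, and put $t=V(x)$ and $\theta=\beta\cdot\nabla V(x)$. Define
$$f(\lambda,u)=-\log g(x+\lambda\beta,\,t+\lambda\theta+u),\qquad \chi(\lambda)=-\log\int_0^\infty e^{-u-f(\lambda,u)}du .$$
All derivatives below are taken at $\lambda=0$. We have $e^{-U(x)}=\int_{V(x)}^\infty e^{-s}g(x,s)\,ds$, so the chain rule gives
$$\chi'=\beta\cdot\nabla U-\theta,\qquad \chi''=\beta^T\nabla^2U\beta-q\,\beta^T\nabla^2V\beta\le\beta^T\nabla^2U\beta .$$

Let $\mathbf E$ refer to the probability density $p(u)\propto e^{-u-f(0,u)}$ on $[0,\infty)$. It is log-concave, and $p(0)=q$. We have $\chi'=\mathbf Ef_\lambda$ and $\chi''=\mathbf Ef_{\lambda\lambda}-\mathrm{Var}f_\lambda$.

We use the variational form of Prékopa's theorem, as in Ball, Barthe and Naor (2003). Let $\vartheta$ solve $(p\vartheta)'=p(f_\lambda-\chi')$ with $\vartheta(0)=0$. Equivalently,
$$\chi'=(f_\lambda+f_u\vartheta)+\vartheta-\vartheta' . \tag{10}$$
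Integration by parts gives both $\mathrm{Var}f_\lambda=-\mathbf E[f_{\lambda u}\vartheta]$ and $\mathrm{Var}f_\lambda=\mathbf E[\vartheta'^2+f_{uu}\vartheta^2]$. The boundary terms vanish because $\vartheta(0)=0$ and $p$ decays exponentially. Thus
$$\chi''=\mathbf E[f_{\lambda\lambda}+2f_{\lambda u}\vartheta+f_{uu}\vartheta^2]+\mathbf E\vartheta'^2 .$$
By concavity of $g^{1/2d}$, the first integrand is at least $(f_\lambda+f_u\vartheta)^2/2d$. So the first and third terms of (10) have squared means at most $2d\chi''$ and $\chi''$ respectively.

For the remaining term, let $\bar p(u)=\int_u^\infty p$. Log-concavity gives $\bar p/p\le1/q$, whence
$$(\mathbf E\vartheta)^2=\Big(\int\vartheta'\bar p\Big)^2\le\mathbf E\vartheta'^2\int\frac{\bar p^2}p\le\frac{\chi''\,\mathbf Eu}q .$$
Concavity of $g^{1/2d}$ also gives $-uf_u\le2d$. Together with $\int(up)'=0$, this yields $\mathbf Eu\le2d+1$.

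Averaging (10) now shows that $q\chi'^2\le Cd\chi''$, which proves the lemma. ∎

**Proof of Lemma 4.** Let $\mathcal A=\Delta-\nabla U\cdot\nabla$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(m)$. Fix $s$, and write $v=v_s$, $w=\sqrt v$, $\beta=\nabla\log v$ and $\mathcal I=\mathcal I_s$.

We have $\nabla^2w=w(\frac12\nabla^2\log v+\frac14\beta\beta^T)$. Bochner's formula then gives $\|\mathcal Aw\|_2^2=\int\Gamma_2(w)\,dm\le C\mathcal I$. Also $\|\Delta w\|_2^2\le C\mathcal I$, because $(\Delta\log v)^2\le d|\nabla^2\log v|^2_{\rm HS}$. Subtracting, $\|\nabla U\cdot\nabla w\|_2^2\le C\mathcal I$. Lemma 3 and the identity $\mathcal Av=2w\mathcal Aw+\frac12v|\beta|^2$ now give
$$\int q\,(\nabla V\cdot\nabla w)^2dm\le C\mathcal I,\qquad \int\frac{(\mathcal Av)^2}v\,dm\le C\mathcal I. \tag{11}$$

For a function $f$, define
$$\mathcal R_f(x,y)=[f]-\nabla f(x)\cdot(y-x)+h\,\mathbf 1\{V(y)\le V(x)\}\,\nabla V(x)\cdot\nabla f(x).$$
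Differentiating the density of $J(x,\cdot)$ in $x$ gives $h\nabla J\varphi\cdot\nabla f=\mathrm{Cov}_J(\varphi,f-\mathcal R_f)$. Integrating against $m$,
$$\langle\varphi,(I-J^2)f+hJ\mathcal Af\rangle=\int\mathrm{Cov}_J(\varphi,\mathcal R_f)\,dm. \tag{12}$$
By the Poincaré inequality for $J(x,\cdot)$, then (7) applied to each $\partial_iw$, and (11),
$$\int\mathrm{Var}_J\mathcal R_w\,dm\le2h\int|[\nabla w]|^2d\gamma+2h^2\int q(\nabla V\cdot\nabla w)^2dm\le Ch^2\mathcal I. \tag{13}$$
Take $f=w$ in (12). Since $J\ge0$, we obtain
$$\|(I-J)w\|_2\le\|(I-J^2)w\|_2\le Ch\sqrt{\mathcal I}. \tag{14}$$

Now take $f=v$ in (12), and use $I-J=\frac12(I-J^2)+\frac12(I-J)^2$. This gives
$$\langle\varphi,(I-J)v+\tfrac h2\mathcal Av\rangle=\frac12\int\mathrm{Cov}_J(\varphi,\mathcal R_v)\,dm+\frac12\langle(I-J)\varphi,(I-J)v+h\mathcal Av\rangle .$$
In this identity we substitute
$$\mathcal R_v=2w(x)\mathcal R_w+[w]^2,\qquad (J-I)v=2w(J-I)w+J([w]^2).$$

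Let $|\varphi|\le3$ and $\mathcal E=\mathcal E(v,\varphi)$. Both $\int v\,\mathrm{Var}_J\varphi\,dm$ and $\|w(I-J)\varphi\|_2^2$ are at most $\mathcal E$. So by (11), (13) and (14), the terms not containing $[w]^2$ total at most $Ch\sqrt{\mathcal E\mathcal I}$.

For the terms containing $[w]^2$, distinguish two cases. Where $|[\log v]|\le1$, we have $[w]^2\le Cv(x)[\log v]^2$, and the contribution is at most $C\sqrt{\mathcal E\Theta_4}$. Elsewhere $[w]^2\le v(x)+v(y)$, and by symmetry the contribution is at most $C\Theta_4$. As $\Theta_4\le Ch^2\mathcal I$ by (8), we conclude that
$$|\langle\varphi,(I-J)v+\tfrac h2\mathcal Av\rangle|\le Ch\sqrt{\mathcal E\mathcal I}+Ch^2\mathcal I. \tag{15}$$

Finally,
$$v_{t+h}-Jv_t=\frac1h\int_t^{t+h}\Big\{(I-J)v_s+\tfrac h2\mathcal Av_s+(I-J)(v_t-v_s)\Big\}ds .$$
Put $\mathcal K=h\int_t^{t+h}\mathcal I_s\,ds$. By (11), $\|w_t-w_s\|_2^2\le C\mathcal K$. The last term in braces, tested against $\varphi$, is therefore at most $C\sqrt{\mathcal E(v_s,\varphi)\mathcal K}+C\mathcal K$. By (9) and $v_s\le2v_t+2(w_t-w_s)^2$,
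$$\mathcal E(v_s,\varphi)\le8\int v_t\mathrm{Var}_J\varphi\,dm+C\mathcal K+Ch^2\mathcal I_s .$$
Combining these bounds with (15) and Young's inequality proves the lemma. ∎

**Proof of Theorem 5.** Write $\mu=v_0m$. By (2), $|\nabla\log v_t|\le\Lambda$ for all $t$. By (5),
$$\int_0^\infty\mathcal I_t\,dt\le d\Lambda^2+2\Lambda^2\,\mathrm{KL}(\mu\,|\,\bar m).$$
Now iterate Lemma 2 and use Lemma 4. ∎

**Proof of Theorem 6.** The argument adapts the energy-dissipation method for gradient flows (Ambrosio, Gigli and Savaré, 2008). Write $S=S^U$ and $J^i(x_0,\cdot)=\mu_i=f_im$. Put $F(fm)=\int f\log f\,dm$, $F_i=F(\mu_i)$ and $I_i=\int|\nabla\log f_i|^2d\mu_i$.

We use two standard consequences of the convexity of $U$ (Ambrosio *et al.*, 2008, 2009). If $T_\nu$ is the optimal transport map from $\mu_i$ to $\nu$, then
$$F(\nu)\ge F_i+\int\nabla\log f_i\cdot(T_\nu-\mathrm{id})\,d\mu_i. \tag{16}$$
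Also,
$$W_2^2(\nu S_h,\mu_i)\le W_2^2(\nu,\mu_i)+h\big(F_i-F(\nu S_h)\big). \tag{17}$$

We claim that
$$\tfrac h2I_{i+1}\le F_i-F_{i+1},\qquad W_2(\mu_i,\mu_{i+1})\le\tfrac h2\sqrt{I_i}. \tag{18}$$
For a uniform target, $h\nabla Jf=\mathrm{Cov}_J(f,y)$. Talagrand's inequality for $J(x,\cdot)$ gives
$$\tfrac h2|\nabla Jf|^2/Jf\le J(f\log f)-Jf\log Jf,$$
and integrating proves the first claim.

For the second, note that $f_i(x)\gamma$ and $f_i(y)\gamma$ have $x$-marginals $\mu_i$ and $\mu_{i+1}$, and the same midpoint marginal. Given the midpoint, the law of $x$ under $\gamma$ is of Gaussian type with $\tau=h/4$. By the Talagrand and logarithmic Sobolev inequalities, each of the two tilted conditional laws is within $W_2$-distance $\frac h4\sqrt{I'}$ of it. Here $I'$ is their common conditional Fisher information. Integrating over the midpoint proves the claim.

Let $T$ be the optimal map from $\mu_i$ to $\mu_{i+1}$. By (16) and (18),
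$$e_i^2:=\int|T-\mathrm{id}+\tfrac h2\nabla\log f_i|^2d\mu_i\le\tfrac{h^2}2(I_i-I_{i+1}).$$
In particular $I_i$ is non-increasing. Expand $\int|T-T_\nu|^2d\mu_i$ and use (16) again, to get
$$W_2^2(\mu_{i+1},\nu)\le W_2^2(\mu_i,\nu)+h(F(\nu)-F_i)+2e_iW_2(\mu_i,\nu)+\tfrac{h^2}4I_i .$$

Apply this with $\nu S_h$ in place of $\nu$, and add (17). The entropy terms cancel. Thus $b_j=W_2(\mu_{i+j},\mu_iS_{jh})$ satisfies
$$b_{j+1}^2\le b_j^2+2e_{i+j}b_{j+1}+Ch^2I_i .$$
Since $\sum_{l<j}e_{i+l}\le h\sqrt{jI_i}$, it follows that
$$W_2(\mu_{i+j},\mu_iS_{jh})\le Ch\sqrt{jI_i}. \tag{19}$$

We next bound $I_i$. Each accepted move has mean square length at most $hd$, since $K$ is star-shaped about each of its points. The maximum entropy property of the normal law then gives $F_i\ge-\frac d2\log(2\pi e\,i^2h)$.

Talagrand's inequality shows that $\sqrt\psi$ is $(2h)^{-1/2}$-Lipschitz, so $\mu_1(\psi)\le2\psi(x_0)+d$. As $f_1=\phi_h(\cdot-x_0)e^{\psi(x_0)+\psi}$, we get $F_1\le-\frac d2\log(2\pi h)+3\psi(x_0)+d$. With $H=d\log k+\psi(x_0)$, (18) now gives $I_i\le CH/(ih)$ for $2\le i\le k$.

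We may assume $k\ge8$. The second moment bounds give $W_2(\mu_2,S_{2h}(x_0,\cdot))\le C\sqrt{hH}$. Apply (19) on dyadic blocks, and use that $S$ contracts $W_2$. This yields
$$W_2(\mu_i,S_{ih}(x_0,\cdot))\le C\sqrt{hH}\log k\qquad(2\le i\le k). \tag{20}$$

By (6), (18) and (19), we have $\|\mu_k-\mu_{k-1}S_h\|\le C\sqrt{H/k}$, and
$$\|\mu_{k-j}S_{jh}-\mu_{k-2j}S_{2jh}\|\le C\sqrt{H/k}\qquad(j\le k/4).$$
Telescope over powers of two, up to the one $j_*$ lying in $(k/4,k/2]$. Then compare $\mu_{k-j_*}S_{j_*h}$ with $S_{kh}(x_0,\cdot)$, using (6) and (20). ∎

**Proof of Theorem 7.** Take $V$ regular, $x_0=0$ and $\inf V=0$, with $V\le3d$ on the ball of radius $r$. Put
$$H=C_1d\mathcal L,\qquad \eta=\sigma H/r,\qquad \kappa=\eta\sqrt H,\qquad k_1=\lceil C_2H\mathcal L\rceil,\qquad k_2=\lfloor r^2/(256Hh)\rfloor ,$$
where $C_1$ and then $C_2$ are chosen large. The hypothesis on $n$ ensures $n>2k_1$.

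We must bound the squared distance by $C\kappa\mathcal L^{3/2}$, so we may assume that this quantity is small. Then $k_2\asymp H^2/\kappa^2$ exceeds both $H^2$ and $8k_1$.

Call a quantity *negligible* if it is $O(e^{-10\mathcal L})$. Call a proposal *short* if its length is at most $\sigma\sqrt H$. Other proposals have negligible probability.

*Step 1: the kernels near the origin.* On the ball of radius $r/2$ we have $0\le V\le U\le Cd$. By convexity, $V$ and $U$ are $H/r$-Lipschitz on the ball of radius $r/4$. Let $\hat V$ and $\hat U$ be non-negative $H/r$-Lipschitz extensions from that ball. Let $\mathcal B$ be the ball of radius $r/8$.

Fix $x\in\mathcal B$, and put $N_x=\mathrm{MVN}(x,hI_d)$. Short proposals have $|[V]|\le\kappa$. Hence $a(x)\ge\frac12$ and $J(x,\cdot)\le2N_x$, while $N_x\le eJ(x,\cdot)$ on short proposals.

Up to negligible total variation, $J(x,\cdot)$ has density proportional to $e^{-[\hat V]_+}$ with respect to $N_x$. Likewise $S^U_h(x,\cdot)$ agrees with the kernel for $\hat U$ up to negligible error. Both resulting densities are within $C\eta$ of $1$ in $L^4(N_x)$. This follows from Gaussian concentration in the first case and Girsanov's theorem in the second. Consequently, apart from a measure of negligible mass,
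$$|S^U_h-J|(x,dy)\le\Upsilon(x,y)J(x,dy),\qquad \|\Upsilon(x,\cdot)\|_{L^4(J(x,\cdot))}\le C\eta. \tag{21}$$

*Step 2: the first iterations.* If all proposals are short, the chain stays in $\mathcal B$ for $2k_1$ steps. There its mean displacement is at most $C\sigma\eta$, so $\mathbf E|X_{2k_1}|\le\sigma\sqrt{2k_1d}+Ck_1\sigma\eta$.

On $\mathcal B$, the inequality $[V]\ge\nabla V(x)\cdot(y-x)$ gives $P\hat V-\hat V\ge(1-a)/e-C\eta$. Summing over the steps,
$$\sum_{i<2k_1}\mathbf E(1-a(X_i))\le C\eta k_1. \tag{22}$$

Let $G_t$ be the Brownian semigroup. For $|f|\le1$, put $\varphi_j=G_{jh}f$. Then
$$(P-G_h)\varphi_j=a\,(J-G_h)\varphi_j+(1-a)(\varphi_j-\varphi_{j+1}).$$
On $\mathcal B$, the first term is at most $C\eta/\sqrt{j+1}$ plus a negligible error, by Step 1 and (2). Comparing two normal laws gives $|\varphi_j-\varphi_{j+1}|\le C\sqrt d/(j+1)$. Telescoping, for $N\le2k_1$,
$$\|P^N(0,\cdot)-G_{Nh}(0,\cdot)\|\le C\eta\sqrt N+C\sqrt d\sum_{i<N}\frac{\mathbf E(1-a(X_i))}{N-i}.$$
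Average over $N\in(k_1,2k_1]$ and use (22). For some such $N$, which we now fix, the right side is at most $C\kappa\mathcal L$.

Put $t_0=Nh$ and $v_{t_0}(x)=Me^{-|x|^2/2t_0}$, where $M$ is chosen so that $\rho_N=v_{t_0}e^{-V}dx$ has mass one. Then $M\le e^{Cd}t_0^{-d/2}$.

Both $\rho_N$ and $S^V_{t_0}(0,\cdot)$ are within $C\eta\sqrt N$ of $G_{t_0}(0,\cdot)$. To see this, replace $V$ by $\hat V$ at negligible cost. Then apply Pinsker's inequality, with the logarithmic Sobolev inequality for the former and Girsanov's theorem for the latter. Thus
$$\|P^N(0,\cdot)-\rho_N\|+\|S^V_{t_0}(0,\cdot)-\rho_N\|\le C\kappa\mathcal L. \tag{23}$$

*Step 3: the comparison flow.* For $t\ge t_0$ put $v_t=S^U_{t-t_0}v_{t_0}$, and let $\rho_k=v_{kh}e^{-V}dx$. We have
$$t|\nabla\log v_t|^2\le4\log(M/v_t). \tag{24}$$
For $t\ge2t_0$ this is (3). For smaller $t$ it follows from its stronger form at $t_0$, the first inequality of (2), and the concavity of $s\sqrt{\log(M/s)}$.

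We next claim that if $t\le nh$, $0<F\le M$ and $F\le v_t+v_{t+h}$, then
$$\int F\,\mathbf 1\{|x|^2/t+\log(M/F)>\lambda\}\,e^{-V}dx\le Ce^{-c\lambda}\qquad(\lambda\ge H). \tag{25}$$
Put $\theta=\sigma/(|x|+r)$. On the ball with centre $(1-\theta)x$ and radius $\theta r$, we have $V\le V(x)+3d$. This ball lies within distance $\sigma$ of $x$, so
$$\psi(x)\le Cd\log\big(d(2+|x|/r)\big).$$
The squared norm of the $U$-diffusion is dominated by a squared Bessel process of dimension $Cd$. Since $e^{-V}dx=e^\psi dm$, these two facts bound the part of (25) where $|x|^2>\lambda t/2$. The remaining part is at most $Me^{-\lambda/2}$ times the volume of $\{|x|^2\le\lambda t/2\}$. This proves (25) when $C_1$ is large.

By (24) and (25), and then by (6) applied from time $(t+t_0)/2$,
$$\int v_t|\nabla\log v_t|^pdm\le(CH/t)^{p/2}\quad(2\le p\le H),\qquad \int|\partial_tv_t|\,dm\le C\sqrt{\frac H{t(t-t_0)}}. \tag{26}$$
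Take $p=\lceil20\mathcal L\rceil$ in (8). Since $t\ge k_1h$ and $C_2$ is large, $2^p\Theta_p(v_t)$ is negligible. Also, for $t\le(k_2+1)h$, the mass of $v_te^{-V}$ outside $\mathcal B$ is negligible.

*Step 4: the accepted moves.* Let $N\le k<k_2$ and $v=v_{kh}$. Both $S^U_h$ and $J$ are reversible for $m$, so
$$\int\varphi\,(S^U_h-J)v\,dm=-\iint_{\{v(y)<v(x)\}}[\varphi][v]\;m(dx)(S^U_h-J)(x,dy).$$
On this set $|[v]|\le v(x)\min\{1,|[\log v]|\}$. By (21) and Hölder's inequality, the right side is at most $C\eta\sqrt{\mathcal E(v,\varphi)}\,\Theta_4(v)^{1/4}$ plus a negligible term.

Now (8), (9) and (26) give $\mathcal D(v_{kh},v_{(k+1)h})\le C\eta^2H/k$, up to a negligible term.

For $k\ge k_2$ we use Lemma 4 instead. By (5) and (26), these terms sum to at most $CH^2/k_2$. Altogether,
$$\sum_{k=N}^{n-1}\mathcal D(v_{kh},v_{(k+1)h})\le C\kappa^2\mathcal L+Cne^{-10\mathcal L}. \tag{27}$$

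*Step 5: the rejections.* We show that
$$\int(1-a)Fe^{-V}dx\le C\eta\sqrt{\mathcal L}\int F\,dm+\text{negligible} \tag{28}$$
for the following functions $F$.

* If $t\le k_2h$, $F$ is $v_t$ or $|v_{t+h}-v_t|$.
* If $t>k_2h$, $F$ is $v_t$ or $S^U_{t/2}|v_{t/2+h}-v_{t/2}|$. The latter dominates $|v_{t+h}-v_t|$.

In the first case, let $\lambda=C\eta\sqrt{\mathcal L}$ with $C$ large. For $x\in\mathcal B$, the event $[V]<-\lambda$ has negligible $J(x,\cdot)$-probability, because $[V]\ge\nabla V(x)\cdot(y-x)$. Now use the symmetry of $\gamma$ and the fact that $\int(v_t(x)-2v_t(y))_+d\gamma$ is negligible. It follows that the event $[V]>\lambda$ has negligible mass under $v_t(x)\gamma$. The same holds for $v_{t+h}$. On $\mathcal B$, up to a negligible term,
$$1-a(x)\le\lambda+eJ(x,\{[V]>\lambda\}).$$
This proves (28) in the first case.

In the second case, (3) or (24) shows that $\sqrt{\log(M/F)}$ is $C/\sqrt t$-Lipschitz. Suppose that $\log(M/F(x))\le H$ and that $u$ is short. Since $t/h\ge H^2$, we have $F(x)\le CF(x+su)$ for $0\le s\le1$. Moreover, with $u=\sigma Z$,
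$$(1-a(x))e^{-V(x)}=\mathbf E\big(e^{-V(x)}-e^{-V(x+u)}\big)_+,$$
and the quantity inside the expectation is at most $\int_0^1(|u\cdot\nabla V|e^{-V})(x+su)\,ds$. Discard long proposals and the exceptional set in (25), and integrate in $x$. The left side of (28) is then at most $C\sigma\int|\nabla V|Fe^{-V}$, plus a negligible term.

Convexity and (A) give $r|\nabla V(x)|\le x\cdot\nabla V(x)+3d$. Integrating by parts and using (25),
$$r\int|\nabla V|Fe^{-V}\le\int(4dF+x\cdot\nabla F)e^{-V}\le CH\int Fe^{-V}+\text{negligible}.$$
Write $\int Fe^{-V}=\int F\,dm+\int(1-a)Fe^{-V}$, and absorb the last term into the left side. This proves (28).

We can now apply Lemma 2 to $P$. We have $\mathrm{Var}_P\varphi\ge a\,\mathrm{Var}_J\varphi$, and
$$(\rho_{k+1}-\rho_kP)\varphi=\int\varphi\,(v_{(k+1)h}-Jv_{kh})\,dm+\int\varphi\,(1-a)(v_{(k+1)h}-v_{kh})\,e^{-V}dx .$$
By (26) and (28), the last integrals sum to at most $C\eta\sqrt{\mathcal L}\cdot\sqrt H\mathcal L$. Together with (23) and (27), this gives
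$$\|P^n(0,\cdot)-\rho_n\|^2\le C\kappa\mathcal L^{3/2}. \tag{29}$$

*Step 6: replacing $U$ by $V$.* Put $\theta=\sigma\sqrt H/r$. For short $u$, convexity gives $V((1-\theta)x+u)\le(1-\theta)V(x)+3\theta d$. Hence
$$U((1-\theta)x)\le(1-\theta)V(x)+C\theta d .$$
Add $(1-\theta)$ times the subgradient inequality for $V$ between $x$ and $y$ to the subgradient inequality for $U$ between $y$ and $(1-\theta)x$. Using $0\le V\le U$, we obtain
$$(1-\theta)\,(x-y)\cdot\big(\nabla U(y)-\nabla V(x)\big)\le\theta\,\big(Cd+y\cdot\nabla U(y)\big). \tag{30}$$

We use the coupling by change of measure of Arnaudon, Thalmaier and Wang (2006). Put $T=nh$ and $s=he^{-20\mathcal L}$. Let $L'$ be the $U$-diffusion started at time $t_0$ from the normalisation of $v_{t_0}m$. By (28), this initial law is within $C\kappa\sqrt{\mathcal L}$ of $\rho_N$. Let $L$ have the same initial point and the same Brownian motion, and solve
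$$dL=dB-\tfrac12\nabla V(L)\,dt-\frac{L-L'}{T-t}\,dt .$$
Integration by parts, (24) and (25) give $\mathbf E[L'_t\cdot\nabla U(L'_t)]\le CH$. Since $\theta H=\kappa$, inequality (30) yields
$$\frac d{dt}\mathbf E|L_t-L'_t|^2\le C\kappa-\frac{2\,\mathbf E|L_t-L'_t|^2}{T-t}.$$
Therefore $\mathbf E|L_t-L_t'|^2\le C\kappa(T-t)$.

By Girsanov's theorem, the additional drift on $[t_0,T-s]$ costs relative entropy at most $C\kappa\mathcal L$. Apply $S^V_s$ at time $T-s$, and use Pinsker's inequality, (6) and (23). This gives
$$\|S^V_T(0,\cdot)-\mathrm{Law}(L'_{T-s})S^V_s\|^2\le C\kappa\mathcal L .$$

By (28), the law of $L'_t$ is within $C\kappa\sqrt{\mathcal L}$ of $v_te^{-V}dx$ for every $t\le T$. By (6), (24) and (25), running $S^V$ for time $s$ changes $v_{T-s}e^{-V}$ negligibly. In the same way, $v_{T-s}m$ and $v_Tm$ differ negligibly. Thus $\|S^V_T(0,\cdot)-\rho_n\|^2\le C\kappa\mathcal L$, and (29) completes the proof. ∎

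**Proof of Corollary 8.** Inequality (4) and Jensen's inequality give $|S^V_tf(x_0)|\le e^{R^2/2t}\|f\|_{L^2(\pi)}$. The Poincaré inequality then yields
$$\|S^V_{2t}(x_0,\cdot)-\pi\|\le\exp\Big(\frac{R^2}{2t}-\frac t{2C_P}\Big). \tag{31}$$
Also $C_P\le CR^2$ (Bobkov, 1999). So at $n_*=\lceil CR^2\mathcal L_*/h\rceil$ the diffusion is within $o(1)$ of $\pi$.

For $n\le n_*$ we have $\mathcal L\le C\mathcal L_*$, and Theorem 7 gives (i) in this range. Beyond $n_*$, both laws stay within $o(1)$ of $\pi$, because distance to stationarity is non-increasing. This proves (i).

At $n_0=\lceil Cd\mathcal L_*^2\rceil$, the diffusion is within $o(r)$ of $x_0$ with probability tending to one. By (A), a ball of radius $\varrho$ has $\pi$-measure at most $e^{2d}(\varrho/r)^d$. Thus both distances to $\pi$ are $1-o(1)$ at $n_0$, and hence at all earlier times. This proves (ii). Part (iii) follows from (ii) and (31). ∎
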